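# A Sequential Quadratic Programming Algorithm with Cube-Root Iteration Complexity for Convex Quadratically Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Sequential Quadratic Programming (SQP) algorithm is proposed for minimizing the maximum of $m$ convex quadratic functions over a polyhedron on which their mean is bounded below. Each iteration solves one quadratic program and one linear system exactly. A computable duality gap is reduced by the factor $\epsilon$ in $O(m^{1/3}\log(1/\epsilon))$ iterations, whatever the dimension, the conditioning, or the number of linear constraints. Given a strictly feasible point and a boundedness condition, the algorithm solves convex quadratically constrained programs at the same rate and supplies a feasible point at every iteration. The classical interior point bound is $O(m^{1/2}\log(1/\epsilon))$. The new bound is optimal up to a constant, in high dimension and for $e^{-m^{2/3}}\le\epsilon\le 1/m$, among deterministic methods that use function values, gradients, and quadratic programs built on the Hessian of the Lagrangian.

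## 1 Introduction

This paper concerns the convex program

$$
\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g_j(x)\le 0,\quad j=1,\dots,m,\qquad x\in Z,\end{array}\tag{P}
$$

where $Z=\{x\in\mathbb R^n \mid Ax\le b\}$, and the closely related minimax problem

$$
\min_{x\in Z}\ F(x),\qquad F(x)\triangleq\max_{j=1,\dots,m}h_j(x).\tag{MM}
$$

The case of main interest is that in which all functions are convex quadratics.

SQP methods replace such a problem by a sequence of Quadratic Programs (QPs). The constraints are linearized, and all curvature is collected in one matrix, the Hessian of the Lagrangian or an estimate of it. Feasible variants [18, 2, 12] also "tilt" the linearized constraints, to leave room for the curvature that was dropped.

In presenting their feasible SQP algorithm, Lawrence and Tits [12] argue that, far from a solution, a QP model often yields much more progress per function evaluation than the linear system solved by an interior point method. Their convergence results are asymptotic and do not quantify this advantage. We ask how large it is in the worst case. How many QPs does it take to solve (P)?

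Convex quadratic constraints are the natural first test. With linear constraints a single QP suffices, whereas with quadratic ones the only error in the model comes from merging $m$ Hessians into one.

For this class, path-following methods need $O(\sqrt m\,\log(1/\epsilon))$ Newton steps, where $m$ must also count the linear inequalities [9, 14, 17]. Nearly worst-case examples for path following are known even in linear programming [6]. To our knowledge, the square root has remained the best bound that is free of the dimension and logarithmic in the accuracy and the conditioning, whether or not QP subproblems are allowed. Accelerated methods with QP subproblems are given by Nesterov [16, Section 2.3] and by Zhang and Lan [20], but their bounds depend polynomially on a condition number or on $1/\epsilon$.

The exponent $1/3$ is familiar from a different line of work. Christiano, Kelner, Mądry, Spielman, and Teng [5] obtained it for approximate maximum flows, by showing that a weighted least squares solution with a very large residual allows a large increase in an energy function. Bounds of order $m^{1/3}$ are now known for $\ell_\infty$ regression and for grouped least squares problems [4, 7, 3, 13], all with polynomial dependence on $1/\epsilon$. Logarithmic dependence has been reached under special structure, as in $\ell_p$ regression with fixed $p$ [1] and problems defined by M-matrices [19].

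We show that, with QP subproblems, $O(m^{1/3}\log(1/\epsilon))$ iterations suffice for (MM) with arbitrary convex quadratics whose mean is bounded below on $Z$ (Theorem 1). Only the nonlinear functions are counted in $m$. The same rate holds for (P), with feasible iterates, given a strictly feasible starting point and a boundedness condition (Theorem 2). We also prove a matching lower bound for deterministic methods whose access to curvature is through QP subproblems (Theorem 3 and Corollary 1). Both bounds extend to functions whose Hessians are each known up to a factor $\kappa\le\sqrt{m/8}$, with $m^{1/3}$ replaced by $(\kappa m)^{1/3}$.

The algorithm borrows several devices:

- one tilting parameter per constraint, as in [2] and [12, Section 4];
- elastic variables in the QP [8];
- an accumulated lower model and an extrapolated linearization point [16];
- the balance between ordinary steps and energy-increasing steps of [5].

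The new ingredient is an *elastic tilt priced at the current multiplier*. The QP may grant the tilt requested for a constraint, and then the slack of that constraint is restored. It may also refuse, and then the multiplier at least doubles. In either case the product of slack and multiplier stays bounded away from zero, for all constraints at once. This replaces the centering steps of an interior point method, and it is what makes high accuracy possible.

Section 2 states the algorithm and Section 3 establishes its rate of convergence. The lower bound is proved in Section 4. Section 5 discusses the cost of an iteration and the limits of the results, and Section 6 concludes.

## 2 Algorithm

We work with (MM) and return to (P) in Section 3.2. The functions $h_j:\mathbb R^n\to\mathbb R$ are differentiable, a point $x_0\in Z$ is given, and $F^*\triangleq\inf_Z F$. The linearization of $h_j$ at $y$ is

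$$
\ell_j(w;y)\triangleq h_j(y)+\langle\nabla h_j(y),w-y\rangle .
$$

**Assumption 1:** Symmetric positive semidefinite matrices $Q_1,\dots,Q_m$ and a number $\kappa\ge1$ are given such that, with $q_j(d)\triangleq\frac12\langle d,Q_jd\rangle$,

$$
q_j(w-y)\ \le\ h_j(w)-\ell_j(w;y)\ \le\ \kappa\,q_j(w-y)\qquad\forall\, w,y\in\mathbb R^n .
$$

Convex quadratics satisfy this with $Q_j=\nabla^2h_j$ and $\kappa=1$. The matrices may be singular and need bear no relation to each other. We write

$$
\hat h_j(w;y)\triangleq\ell_j(w;y)+q_j(w-y)
$$

for the resulting lower model of $h_j$. In the quadratic case it equals $h_j$.

**Assumption 2:** The following quantity is finite:

$$
D\triangleq F(x_0)-\inf_{w\in Z}\frac1m\sum_{j=1}^m\hat h_j(w;x_0).
$$

This holds, for instance, if $Z$ is bounded or $\sum_jQ_j$ is positive definite. Note that $D\ge F(x_0)-F^*\ge0$. In the quadratic case, $D$ is the duality gap between $x_0$ and the uniform multipliers.

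**Assumption 3:** $m\ge 8\kappa^2$.

Assumption 3 can always be met by listing each function $\lceil 8\kappa^2/m\rceil$ times. This changes neither $F$ nor $D$ and adds fewer than $8\kappa^2$ functions.

For $\lambda\in\mathbb R^m$ with $\lambda\ge0$, define

$$
|\lambda|\triangleq\sum_j\lambda_j,\qquad H(\lambda)\triangleq\sum_j\lambda_jQ_j ,
$$

and write $[a]_+\triangleq\max\{a,0\}$.

The algorithm maintains a point $x\in Z$, a level $v>F(x)$, positive multipliers $\lambda$, and a quadratic function $\Phi$ with Hessian $H(\lambda)$ that lies below $\sum_j\lambda_jh_j$ on $Z$. The multipliers are not normalized and never decrease. Given points $z,y$ and tilting parameters $\eta_j\ge0$, the subproblem, in the variables $(d,\xi,\gamma)$, is

$$
\begin{array}{ll}
\min & \frac12\langle d,H(\lambda)d\rangle+\sum_j\lambda_j\xi_j+|\lambda|\,\gamma\\[2pt]
\text{s.t.} & \ell_j(z+d;y)\le v-\dfrac{m}{|\lambda|}-\eta_j+\xi_j+\gamma,\quad j=1,\dots,m,\\[4pt]
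& A(z+d)\le b,\qquad 0\le\xi_j\le\eta_j,\qquad\gamma\ge0 .
\end{array}\tag{QP}
$$

It asks for a decrease of $m/|\lambda|$ in the level and for an additional tilt $\eta_j$ in the $j$th constraint. The variables $\gamma$ and $\xi_j$ allow these requests to be refused at a price.

Let $\mu\ge0$ and $\nu\ge0$ be multipliers for the first $m$ constraints and for $A(z+d)\le b$. Besides complementary slackness, the optimality conditions give

$$
\begin{cases}
H(\lambda)d+\sum_j\mu_j\nabla h_j(y)+A^T\nu=0,\\
\mu_j\ge\lambda_j\ \text{ if }\xi_j>0,\qquad \mu_j\le\lambda_j\ \text{ if }\xi_j<\eta_j,\\
|\mu|\le|\lambda|,\ \text{ with equality if }\gamma>0 .
\end{cases}\tag{1}
$$

**Algorithm TSQP**

*Parameter:* $\theta=\frac12(\kappa m)^{-1/3}$.

*Data:* $x_0\in Z$.

*Step 0 - Initialization.* Minimize $\sum_j\hat h_j(\cdot\,;x_0)$ over $Z$, obtaining $D$ and a multiplier $\nu\ge0$. If $D=0$, **stop**, as $x_0$ is optimal. Otherwise **set** $x\leftarrow x_0$, $\ v\leftarrow F(x_0)+D$, $\ \lambda_j\leftarrow1/D$ for all $j$, and

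$$
\Phi(w)\leftarrow\frac1D\Big(\sum_j\hat h_j(w;x_0)+\langle\nu,Aw-b\rangle\Big).
$$

*Step 1 - Computation of a direction.*

(i) **Compute** a minimizer $z$ of $\Phi$ over $\mathbb R^n$ and **set** $y\leftarrow(1-\theta)x+\theta z$.

(ii) For $j=1,\dots,m$, **set**

$$
u_j\leftarrow\lambda_j\big(v-h_j(x)\big),\qquad \eta_j\leftarrow\frac{[1-(1-\theta)u_j]_+}{\theta\lambda_j}.
$$

(iii) **Compute** a solution $(d,\xi,\gamma)$ of (QP) and multipliers $(\mu,\nu)$. **Set** $G\leftarrow\frac12\langle d,H(\lambda)d\rangle$.

*Step 2 - Acceptance test.* If $\gamma=0$ and $G\le\theta m$, the step is *accepted*, and we **set**

$$
x\leftarrow(1-\theta)x+\theta(z+d),\qquad v\leftarrow v-\theta m/|\lambda| .
$$

Otherwise $x$ and $v$ are unchanged.

*Step 3 - Updates.* In either case **set** $\lambda\leftarrow\lambda+\mu$ and

$$
\Phi(w)\leftarrow\Phi(w)+\sum_j\mu_j\hat h_j(w;y)+\langle\nu,Aw-b\rangle,
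$$

and **go to** Step 1.

## 3 Convergence Analysis

Assumptions 1 through 3 are in force in Section 3.1, and $D>0$. Plain symbols denote values at the start of an iteration or computed in Step 1. A superscript $+$ denotes values at the start of the next iteration. The definition of $\theta$ and Assumption 3 give

$$
\kappa\theta^3m=\frac18,\qquad\theta\le\frac14,\qquad\frac1{4\theta}\le\frac{\theta m}2 .\tag{2}
$$

### 3.1 Global Rate of Convergence

We first check that the algorithm is well defined and that $\Phi$ provides a lower bound on $F^*$. Let $\varphi\triangleq\inf_{\mathbb R^n}\Phi$.

**Lemma 1.** *At every iteration, $x\in Z$, and $\Phi$ is a convex quadratic with Hessian $H(\lambda)$ that is bounded below and satisfies $\Phi\le\sum_j\lambda_jh_j$ on $Z$. In particular, $\varphi/|\lambda|\le F^*$. Both subproblems in Step 1 have solutions, and*

$$
\varphi^+\ge\varphi+G+\sum_j\mu_j\,\ell_j(z+d;y).\tag{3}
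$$

*Proof.* A feasible convex QP that is bounded below has a solution and multipliers. By Assumption 2 this applies to the QP in Step 0. Its solution is a stationary point of the initial $\Phi$, so the claims on $x$ and $\Phi$ hold initially, with

$$
\varphi=\frac mD\big(F(x_0)-D\big).\tag{4}
$$

Suppose they hold at some iteration. Then $z$ exists and $\Phi(z+d)=\varphi+G$. Problem (QP) has a nonnegative objective, and it is feasible with $d=x-z$, $\xi=0$, and $\gamma$ large. Hence it has a solution.

Since $z+d\in Z$, we have $x^+\in Z$. Since $\hat h_j(\cdot\,;y)\le h_j$ and $\nu\ge0$, we have $\Phi^+\le\sum_j\lambda_j^+h_j$ on $Z$. The Hessian of $\Phi^+$ is $H(\lambda^+)$. Finally,

$$
\Phi^+(w)\ge\Phi(w)+\sum_j\mu_j\ell_j(w;y)+\langle\nu,Aw-b\rangle\qquad\forall\, w\in\mathbb R^n .
$$

The right side is convex, and by the first line of (1) its gradient vanishes at $z+d$. Evaluating it there and using complementary slackness for $\nu$ gives (3). In particular, $\Phi^+$ is bounded below. ∎

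The next lemma is the reason for the elastic tilt.

**Lemma 2.** *At every iteration,*

$$
\sum_j[1-u_j]_+\le\frac14 .\tag{5}
$$

*In particular, $u_j\ge3/4$ for all $j$, and $F(x)<v$.*

*Proof.* Initially $u_j\ge1$ for all $j$. Suppose (5) holds at some iteration. If the step is rejected, the positive slacks $v-h_j(x)$ are unchanged and the multipliers do not decrease, so (5) persists.

Suppose the step is accepted, so that $\gamma=0$ and $x^+=y+\theta d$. By Assumption 1 and the constraints of (QP),

$$
\begin{aligned}
h_j(x^+)&\le(1-\theta)\,\ell_j(x;y)+\theta\,\ell_j(z+d;y)+\kappa\theta^2q_j(d)\\
&\le(1-\theta)\,h_j(x)+\theta\Big(v-\frac m{|\lambda|}-\eta_j+\xi_j\Big)+\kappa\theta^2q_j(d).
\end{aligned}
$$

Let $\delta_j\triangleq\kappa\theta^2\lambda_jq_j(d)$. The acceptance test and (2) give $\sum_j\delta_j=\kappa\theta^2G\le1/8$. Since $v^+=v-\theta m/|\lambda|$,

$$
\lambda_j\big(v^+-h_j(x^+)\big)\ \ge\ (1-\theta)u_j+\theta\lambda_j(\eta_j-\xi_j)-\delta_j .\tag{6}
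$$

If $\xi_j=0$, the definition of $\eta_j$ shows that the right side of (6) is at least $1-\delta_j>0$. As $\lambda_j^+\ge\lambda_j$, it follows that $u_j^+\ge1-\delta_j$.

If $\xi_j>0$, then $\lambda_j^+\ge2\lambda_j$ by (1). Since $(1-\theta)u_j\ge9/16$, the right side of (6) is at least $\frac12-\delta_j>0$. Hence $u_j^+\ge1-2\delta_j$.

In both cases $[1-u_j^+]_+\le2\delta_j$, and summing over $j$ gives (5). ∎

Progress is measured by the scaled duality gap

$$
E\triangleq v|\lambda|-\varphi .
$$

By (4), its initial value is $2m$. By Lemmas 1 and 2,

$$
0\le F(x)-F^*\le E/|\lambda| .\tag{7}
$$

**Lemma 3.** *Let $\chi=1$ if $\gamma=0$, and $\chi=0$ otherwise. At every iteration,*

$$
E^+\le E-\chi\,\theta m+\frac{\theta m}2+m\log_2\frac{|\lambda^+|}{|\lambda|}+\sum_j\log_2\frac{\lambda_j^+}{\lambda_j}.
$$

*Proof.* By the second line of (1), $\mu_j(\eta_j-\xi_j)\le\min\{\mu_j,\lambda_j\}\,\eta_j$. Complementary slackness and $\gamma\ge0$ therefore give

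$$
\mu_j\,\ell_j(z+d;y)\ \ge\ \mu_j\Big(v-\frac m{|\lambda|}\Big)-\min\{\mu_j,\lambda_j\}\,\eta_j .
$$

Substituting in (3), we obtain

$$
v|\lambda^+|-\varphi^+\ \le\ E-G+m\frac{|\mu|}{|\lambda|}+\sum_j\min\Big\{\frac{\mu_j}{\lambda_j},1\Big\}\,\lambda_j\eta_j .\tag{8}
$$

Next,

$$
\lambda_j\eta_j=\Big[u_j+\frac{1-u_j}{\theta}\Big]_+\le1+\frac{[1-u_j]_+}{\theta},
$$

and $\min\{a,1\}\le\log_2(1+a)$ for $a\ge0$. Together with $|\mu|\le|\lambda|$, (5), and (2), these show that the last two terms of (8) sum to at most

$$
m\log_2\frac{|\lambda^+|}{|\lambda|}+\sum_j\log_2\frac{\lambda_j^+}{\lambda_j}+\frac{\theta m}2 .
$$

Since $E^+=v|\lambda^+|-\varphi^+-(v-v^+)|\lambda^+|$, it remains to check that

$$
G+(v-v^+)|\lambda^+|\ge\chi\,\theta m .
$$

Both terms on the left are nonnegative. If $\gamma=0$, then either the step is rejected and $G>\theta m$, or it is accepted and $(v-v^+)|\lambda^+|\ge\theta m$. ∎

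The last step of this proof explains the exponent. An accepted step lowers $E$ by $\theta m$. A step is rejected for its curvature only if $G$ exceeds a constant times $1/(\kappa\theta^2)$, and it then lowers $E$ by $G$. The two gains are comparable when $\kappa m\theta^3$ is of order one.

**Theorem 1.** *Suppose Assumptions 1 through 3 hold. After $k$ iterations of Algorithm TSQP, the current point $x_k$ lies in $Z$ and satisfies*

$$
F(x_k)-F^*\ \le\ v_k-\frac{\varphi_k}{|\lambda_k|}\ \le\ 6D\cdot2^{-k/(24(\kappa m)^{1/3})},
$$

*where the subscript $k$ refers to values after $k$ iterations.*

*Proof.* Let $L\triangleq\log_2(D|\lambda_k|/m)\ge0$, the logarithm of the total growth of $|\lambda|$. Every multiplier starts at $1/D$. By concavity of the logarithm, the logarithms of the growth factors of the $m$ multipliers therefore sum to at most $mL$.

By the last line of (1), an iteration with $\gamma>0$ doubles $|\lambda|$, so there are at most $L$ such iterations. Summing Lemma 3 gives

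$$
0\le E_k\le2m-\theta m(k-L)+\frac{\theta mk}2+2mL\le m\Big(2+3L-\frac{\theta k}2\Big).
$$

Hence $L\ge\theta k/6-2/3$ and $E_k\le m(2+3L)$. Since $(2+3L)2^{-L/2}\le4.1$ for all $L\ge0$,

$$
\frac{E_k}{|\lambda_k|}\le D(2+3L)2^{-L}\le4.1\,D\,2^{-L/2}\le6D\cdot2^{-\theta k/12}.
$$

The result follows from (7). ∎

The middle quantity in Theorem 1 is computable and can serve as a stopping test. If Assumption 3 fails, repeating the functions gives the bound $O\big(((\kappa m)^{1/3}+\kappa)\log(1/\epsilon)\big)$ on the number of iterations needed to reach accuracy $\epsilon D$, for $\epsilon\le1/2$.

### 3.2 Feasible Iterates

We now turn to (P), with feasible set $X$ and optimal value $f^*$.

**Assumption 4:** The functions $f,g_1,\dots,g_m$ satisfy Assumption 1 with matrices $Q_0,\dots,Q_m$. Either $Z$ is bounded or $\sum_{j=0}^mQ_j$ is positive definite. The point $x_0\in Z$ satisfies $g_j(x_0)\le-\sigma<0$ for all $j$.

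Let $\underline f<f(x_0)$ be a lower bound on $f^*$. One is obtained from a single QP, by minimizing over $Z$ the sum of the lower models of $f,g_1,\dots,g_m$ at $x_0$. Set $M\triangleq(f(x_0)-\underline f)/\sigma$ and

$$
F\triangleq\max\{f,\ f+Mg_1,\ \dots,\ f+Mg_m\}.\tag{9}
$$

These $m+1$ functions satisfy Assumptions 1 and 2, with the matrices $Q_0$ and $Q_0+MQ_j$ and the same $\kappa$. Let $D$ be the corresponding gap.

Feasibility is recovered by the standard device of moving toward the strictly feasible point. For $x\in Z$, let

$$
\rho\triangleq\max_j[g_j(x)]_+,\qquad\alpha\triangleq\frac{\rho}{\rho+\sigma},\qquad R(x)\triangleq(1-\alpha)x+\alpha x_0 .
$$

**Lemma 4.** *Suppose Assumption 4 holds. For every $x\in Z$, we have $R(x)\in X$ and $f(R(x))\le F(x)$. Moreover, $\inf_ZF=f^*$.*

*Proof.* Note that $(1-\alpha)\rho=\alpha\sigma$. By convexity, $g_j(R(x))\le(1-\alpha)\rho-\alpha\sigma=0$, so $R(x)\in X$. Since $F(x)=f(x)+M\rho$,

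$$
f(R(x))\le(1-\alpha)\big(F(x)-M\rho\big)+\alpha f(x_0)=(1-\alpha)F(x)+\alpha\underline f .
$$

As $\underline f\le f(R(x))$ and $\alpha<1$, this yields $f(R(x))\le F(x)$. Thus $F\ge f^*$ on $Z$, while $F=f$ on $X$. ∎

Apply Algorithm TSQP to (9), repeating functions if Assumption 3 requires it. Let $w_0\triangleq x_0$, and let $w_k$ be whichever of $w_{k-1}$ and $R(x_k)$ has the smaller objective value. Theorem 1 and Lemma 4 give the following.

**Theorem 2.** *Suppose Assumption 4 holds, and let $\bar m\triangleq m+1+8\kappa^2$. Then every $w_k$ is feasible for (P), the sequence $\{f(w_k)\}$ is nonincreasing, and*

$$
f(w_k)-f^*\le6D\cdot2^{-k/(24(\kappa\bar m)^{1/3})}.
$$

*In particular, for convex quadratic $f$ and $g_j$ and for $0<\epsilon\le D/2$, a feasible point with $f(w_k)-f^*\le\epsilon$ is found in $O(m^{1/3}\log(D/\epsilon))$ iterations.*

For quadratic data and bounded $Z$, we have $D\le2\max_Z\big(|f|+M\max_j|g_j|\big)$. The size of the data and the margin $\sigma$ thus enter the iteration count only through a logarithm.

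## 4 A Matching Lower Bound

Let $Z=\mathbb R^n$ and $x_0=0$, and fix an integer $N\ge3$. A *QP-based method* is a deterministic procedure that knows $n$, $m$, and $\kappa$ and learns about the functions only in *rounds* of the following form.

(a) It selects multipliers $\lambda\ge0$.

(b) It makes up to $N$ requests, each of which may depend on all earlier answers. A request asks either for the values of all the $h_j$ at a point, or for the solution of a problem

$$
\min\ \tfrac12\langle d,H(\lambda)d\rangle+C(d,\zeta)\quad\text{s.t.}\quad(d,\zeta)\in\Omega .
$$

The method chooses the number of auxiliary variables $\zeta$, the convex quadratic function $C$, and the polyhedron $\Omega$. The answer is any solution, with its multipliers and the product $H(\lambda)d$. If there is no solution, the answer is a report of infeasibility or a direction of unboundedness.

(c) It selects a point and receives the values and gradients of all the $h_j$ there.

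All other computation is free, and the output may be any point of $\mathbb R^n$.

For $\kappa=1$, the matrix $H(\lambda)$ is the exact Hessian of the Lagrangian. A round then covers an SQP step or an interior point Newton step, including second order corrections and a line search with a bounded number of trials. Quasi-Newton and bundle methods are covered by taking $\lambda=0$.

Algorithm TSQP uses two rounds for initialization and two per iteration. The first finds $z$ and evaluates the gradients at $y$. The second solves (QP) and evaluates the functions at the new $x$. The product $H(\mu)y=H(\lambda^+)y-H(\lambda)y$ needed in Step 3 is obtained from requests in which $d$ is fixed at $y$.

The lower bound uses a chain of hidden coordinates and a resisting oracle, in the manner of [15] and [16, Section 2.1]. A related chain appears in [11], for matrix games accessed by matrix-vector products, where it matches the upper bound of [10]. The difficulty here is that solving a linear system normally traverses an entire chain at once. We prevent this by choosing each new link so that its couplings cancel in the particular matrix $H(\lambda)$ that the method has selected.

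Suppose $\kappa m>16$, and set

$$
c\triangleq(\kappa m/16)^{1/3},\qquad\tau\triangleq1-\frac1c,\qquad p\triangleq2c^2-c+1,\qquad r\triangleq2c^2-3c+1 .
$$

Then $0<r<p\le2c^2$, and direct computation gives

$$
p-r=2c,\qquad\tau+\frac pc=2c,\qquad\tau-\frac rc=-2c\tau^2 .\tag{10}
$$

Let $1\le K\le m/2$. An instance is specified by orthonormal vectors $e_1,\dots,e_{K+1}$, distinct indices $j_1,\dots,j_K$, and numbers $\omega_1,\dots,\omega_K\in[0,\frac14]$. Write $x^s\triangleq\langle e_s,x\rangle$, let $\Pi$ be the orthogonal projection onto $\{e_1,\dots,e_{K+1}\}^\perp$, and let $J_s\triangleq\{1,\dots,m\}\setminus\{j_1,\dots,j_s\}$. Define

$$
\psi_{j,s}(\alpha,\beta)\triangleq
\begin{cases}
\alpha^2+\beta^2-\omega_s(\alpha-\beta)^2,& j\in J_s,\\
(p\alpha-r\beta)^2/(2c),& j=j_s,\\
0,&\text{otherwise,}
\end{cases}
$$

and

$$
h_j(x)\triangleq\|\Pi x\|^2-4c\tau x^1+\sum_{s=1}^K\tau^s\psi_{j,s}(x^s,x^{s+1})+
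\begin{cases}2c\tau^{K+1}(x^{K+1})^2,&j\in J_K,\\0,&\text{otherwise.}\end{cases}\tag{11}
$$

For $j\in J_s$ we have $\psi_{j,s}\ge\frac12(\alpha^2+\beta^2)$, so every quadratic term in (11) is positive semidefinite. Let $q_j$ be the quadratic part of $h_j$, except that the term $\tau^s\psi_{j_s,s}$ is divided by $\kappa$ when $j=j_s$. Then Assumption 1 holds.

**Lemma 5.** *For every instance (11):*

*(i) $F(0)-F^*=2c\tau$;*

*(ii) if $x^{K+1}=0$, then $F(x)-F^*\ge\tau^{2K}\big(F(0)-F^*\big)$;*

*(iii) $D\le8c\,\big(F(0)-F^*\big)$.*

*Proof.* Let $x^*\triangleq e_1+\dots+e_{K+1}$. Using $\sum_{i=1}^{s-1}\tau^i=c(\tau-\tau^s)$ and (10), we find

$$
h_{j_s}(x^*)=-4c\tau+2c(\tau-\tau^s)+2c\tau^s=-2c\tau .
$$

The same computation with $s=K+1$ applies to $j\in J_K$. Thus all the functions equal $-2c\tau$ at $x^*$.

Define weights $\pi_{j_s}\triangleq\tau^{s-1}/c$, and distribute the remaining weight $\tau^K$ evenly over $J_K$. The weights sum to one, and $J_s$ has total weight $\tau^s$. By (10), half the gradient of $\tau^s\sum_j\pi_j\psi_{j,s}$ at $(1,1)$ equals

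$$
\tau^{2s}(1,1)+\frac{\tau^{2s-1}}c\,(p,-r)=2c\,\big(\tau^{2s-1},\,-\tau^{2s+1}\big),
$$

whatever the value of $\omega_s$. These contributions cancel in coordinates $2,\dots,K$. The linear term of (11) cancels the contribution in coordinate $1$. The last term, which carries weight $\tau^K$, cancels the one in coordinate $K+1$.

Hence $x^*$ minimizes $\bar h\triangleq\sum_j\pi_jh_j$. Since $\bar h\le F$ with equality at $x^*$, we get $F^*=-2c\tau$. As $F(0)=0$, this proves (i).

The difference $\bar h(x)-\bar h(x^*)$ is the quadratic part of $\bar h$ evaluated at $x-x^*$. If $x^{K+1}=0$, the last term of (11) alone contributes $2c\tau^{2K+1}$ to it. This proves (ii).

Finally, $q_j(x)\ge\frac\tau2(x^1)^2$ for $j\in J_1$, and $|J_1|\ge m/2$. Therefore

$$
\frac1m\sum_j\hat h_j(x;0)\ge-4c\tau x^1+\frac\tau4(x^1)^2\ge-16c^2\tau,
$$

which proves (iii). ∎

**Lemma 6.** *Suppose $n>K(N+2)$. For every QP-based method that stops after at most $K-1$ rounds, there are an instance (11) and valid answers for it that lead to an output $\hat x$ with $\hat x^{K+1}=0$.*

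*Proof.* By adding idle rounds, we may suppose that there are exactly $K$ rounds and that $\hat x$ is the point selected in part (c) of the last one. Choose any unit vector $e_1$.

We *record* every point at which the functions are evaluated, and every vector $d$ returned as part of a solution or of a direction of unboundedness. Each new $e_s$ will be orthogonal to its predecessors and to everything recorded before it is chosen. At most $N+1$ vectors are recorded per round, so this is possible.

At the start of round $s$, the vectors $e_1,\dots,e_s$ and the pairs $(j_i,\omega_i)$ with $i<s$ have been fixed. When the method selects $\lambda$, let $j_s$ minimize $\lambda_j$ over $J_{s-1}$, and set

$$
\Lambda\triangleq\sum_{j\in J_s}\lambda_j,\qquad\omega_s\triangleq\frac{pr\,\lambda_{j_s}}{2\kappa c\,\Lambda}.
$$

If $\Lambda=0$, then $\lambda_{j_s}=0$, and we take $\omega_s=0$. Since $\Lambda\ge(m/2)\lambda_{j_s}$ and $pr\le4c^4$, we have

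$$
0\le\omega_s\le\frac{4c^3}{\kappa m}=\frac14 .
$$

Call a vector *admissible* if it is orthogonal to $e_{s+1},\dots,e_{K+1}$. Every vector recorded in this round will be admissible. At an admissible point, the values (11) depend only on data already fixed, so requests for values can be answered.

To answer QP requests, modify the form $\sum_j\lambda_jq_j$ by setting $x^{s+1},\dots,x^{K+1}$ to zero and replacing $\Pi$ with the projection onto $\{e_1,\dots,e_s\}^\perp$. The Hessian $\hat H$ of the result is positive semidefinite and depends only on data already fixed. For admissible $d$, the products $H(\lambda)d$ and $\hat Hd$ can differ only through the mixed terms in $x^sx^{s+1}$, and

$$
H(\lambda)d-\hat Hd=\tau^s\Big(2\omega_s\Lambda-\frac{pr\,\lambda_{j_s}}{\kappa c}\Big)\langle e_s,d\rangle\,e_{s+1}=0 .
$$

We answer each QP request using $\hat H$ in place of $H(\lambda)$. The optimality conditions involve the matrix only through its product with the solution. The answer therefore satisfies the optimality conditions of the true QP, and by convexity it solves that QP. A direction of unboundedness satisfies $\hat Hd=0$ and remains valid for the same reason. Infeasibility does not depend on the matrix.

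Once the point in part (c) has been selected and recorded, choose $e_{s+1}$. The gradients of (11) at an admissible point depend only on the data fixed so far, now including $e_{s+1}$, so they can be returned. After round $K$ the instance is complete, all answers are valid for it, and $e_{K+1}$ is orthogonal to $\hat x$. ∎

Lemmas 5 and 6, with $K=T+1$, give the main result of this section.

**Theorem 3.** *Suppose $\kappa\ge1$, $\kappa m>16$, $T+1\le m/2$, and $n>(T+1)(N+2)$. Let $c=(\kappa m/16)^{1/3}$. For every (deterministic) QP-based method using at most $T$ rounds, there are convex quadratics $h_1,\dots,h_m$ satisfying Assumptions 1 and 2, and valid answers to its requests, such that its output obeys*

$$
F(\hat x)-F^*\ \ge\ \Big(1-\frac1c\Big)^{2T+2}\big(F(0)-F^*\big)\ \ge\ \Big(1-\frac1c\Big)^{2T+2}\frac D{8c}\ >\ 0 .
$$

**Corollary 1.** *Suppose $m\ge\max\{128,8\kappa^2\}$ and $\exp(-m^{2/3}\kappa^{-1/3})\le\epsilon\le1/m$. Let $T^*$ be the least number of rounds in which a QP-based method can guarantee $F(\hat x)-F^*\le\epsilon D$ for all problems satisfying Assumptions 1 and 2, in all dimensions. Then, for absolute constants $c_1,c_2>0$,*

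$$
c_1(\kappa m)^{1/3}\ln\frac1\epsilon-1\ \le\ T^*\ \le\ c_2(\kappa m)^{1/3}\ln\frac1\epsilon .
$$

*Proof.* The upper bound follows from Theorem 1. If $T^*+1>m/2$, the lower bound follows from the lower limit on $\epsilon$. Otherwise Theorem 3 applies. Here $c\ge2$, so $1-1/c\ge e^{-2/c}$. Also $8c\le3\sqrt m\le\epsilon^{-3/4}$. Hence $e^{-4(T^*+1)/c}\le\epsilon^{1/4}$, that is, $T^*+1\ge(c/16)\ln(1/\epsilon)$. ∎

Theorem 3 also applies to (P). Minimizing $t$ subject to $h_j(x)-t\le0$, $j=1,\dots,m$, is a strictly feasible program with $m$ convex quadratic constraints. Its QP subproblems are of the permitted form, with $t$ as an auxiliary variable, and every feasible point $(\hat x,\hat t)$ has $\hat t\ge F(\hat x)$.

## 5 Discussion

One issue is the cost of an iteration. For dense quadratic data, forming and factoring $H(\lambda)$ and evaluating the gradients takes $O((m+n)n^2)$ operations, as for one Newton step of a barrier method. When $H(\lambda)$ is positive definite, this single factorization both yields $z$ and eliminates $d$ from the optimality conditions of (QP). What remains is a QP whose size depends only on the number of constraints. The tilting parameters enter only right-hand sides and bounds, in contrast with the situation noted in [12, Section 5]. The gain should therefore matter most when $n$ is large relative to $m$, or when evaluations are expensive. The analysis assumes exact subproblem solutions, and no numerical tests have been made.

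A second issue is the scope of the results. The points $w_k$ of Theorem 2 are feasible, but the functions are also evaluated at points that may not be. The lower bound does not cover randomized methods, methods that inspect the entries of the Hessians, or subproblems that retain the quadratic constraints. Theorem 1 improves on the known bound for interior point methods; we have not proved that every such method needs $\sqrt m$ steps. It would be of interest to know whether the exponent $1/3$ is attainable for second order cone constraints, which do not satisfy Assumption 1.

## 6 Conclusions

For convex quadratic minimax problems, in high dimension and over a wide range of accuracies, the number of iterations that a deterministic QP-based method needs is $\Theta(m^{1/3}\log(1/\epsilon))$. The upper bound extends to strictly feasible convex quadratically constrained programs, with a feasible point available at every iteration. QP models thus give a polynomial improvement over the classical interior point guarantee, in line with the expectation of [12], and the lower bound shows how far that improvement can go.
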